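# One Draw from a Martingale Posterior Cox Process Determines Every Event

Claude

*Autonomous unpublished manuscript*

**Abstract.** The martingale posterior Cox process (MPCP) of Rooijakkers and Fong quantifies uncertainty about an intensity by imputing infinitely many events with a Frank copula update. A Bayesian posterior draw is compatible with many datasets, and one might expect the imputed events to hide the observed ones in a similar way. In this paper, we show that they do not. In every dimension, a single exact draw almost surely determines the copula parameters and the whole ordered sequence of events, observed and imputed. We also prove that resampling from any two different continuous, positive starting densities gives mutually singular laws. With or without averaging over permutations, MPCP is therefore almost surely at total variation distance one from the Bayesian posterior under any fixed prior, and releasing a draw gives no differential privacy. The proofs treat the resampled distribution function as a sigmoid network of infinite depth and recover its layers from a second branch of its complex inverse.

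## 1 Introduction

A Bayesian analysis of a point pattern returns a distribution over intensity functions. When the intensities are positive, the data only reweight the prior, so any two posteriors have the same null sets. One posterior draw therefore cannot establish with certainty which events were observed. This is the basis for using posterior samples to protect sensitive locations (Walder et al., 2020).

Rooijakkers and Fong (2026) replace the prior on the shape of the intensity by a recursive Frank copula update. The update is applied to the observed events and then to an infinite sequence of imputed ones. Their draws resemble those of Gaussian Cox process models. We ask how much of the data survives in such a draw. The imputed events receive infinite total weight, and each acts nonlinearly on all that came before, so one might expect individual events to be lost.

We show that every event survives. Our contributions are the following.

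1. We prove that one map, which does not depend on the data or the copula parameters, recovers those parameters and all events, in order, from a single draw.
2. We prove that different starting densities give mutually singular martingale posteriors. This covers the permutation-averaged algorithm used in practice.
3. We deduce that MPCP overlaps with no Bayesian Cox process posterior, and that the tail of the resampled sequence determines its entire past.

## 2 Related Work

Recursive copula updates are due to Hahn et al. (2018), and Fong et al. (2023) use them to build martingale posteriors. The resampled sequence is conditionally identically distributed, and hence asymptotically exchangeable (Berti et al., 2004). Results on its limit have mainly concerned whether each realization has a density (Berti et al., 2013; Fong et al., 2023; Garelli et al., 2024; Rooijakkers and Fong, 2026). It is well known that a martingale predictive rule need not be exchangeable; see Polson and Zantedeschi (2026) for a recent discussion. This leaves open whether its posterior is close to a Bayesian one. We know of no earlier reconstruction or singularity theorem for copula martingale posteriors.

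The privacy of Bayesian posterior sampling is studied by Wang et al. (2015) and Dimitrakakis et al. (2017), and for Gaussian processes by Maciazek (2026). Wynne (2025) considers the reconstruction of training data from Bayesian posteriors.

The closest work in technique is Fefferman (1994), who identifies a tanh network from the complex singularities of its output. Vlačić and Bölcskei (2021) remove his genericity assumptions, and Dahlgren et al. (2026) treat polynomial residual networks. These results require finite depth. Our Lemma A.1 is an instance of Fefferman's argument, and the passage to infinite depth is new. The idea of studying a composition through the branches of its inverse goes back to Ritt (1922).

## 3 Background

### 3.1 Cox Processes

Let $\mathcal X=[0,1]^d$, and let the observed events $x_{1:n}$ lie in $(0,1)^d$. A prior $\Pi$ on intensities in $L^1(\mathcal X)$ gives the posterior
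$$
\Pi(\mathrm d\lambda\mid x_{1:n})\propto e^{-\int\lambda}\prod_{i=1}^n\lambda(x_i)\,\Pi(\mathrm d\lambda), \tag{1}
$$
which is absolutely continuous with respect to $\Pi$.

### 3.2 Frank Copula Updates

For $\phi>0$, the Frank copula has $h$-function
$$
H_\phi(z,v)=\frac{y(1-\chi)}{(y-q)+(1-y)\chi},\qquad \chi=e^{-\phi z},\quad y=e^{-\phi v},\quad q=e^{-\phi}. \tag{2}
$$
Its density $c_\phi=\partial_zH_\phi$ is continuous and positive on $[0,1]^2$.

We call weights $\alpha_i\in(0,1)$ *admissible* if $i\alpha_i$ is bounded away from zero and infinity. This includes the MPCP choice $\alpha_i=(2-1/i)/(i+1)$ and its shifts. Given a continuous, positive density $p_0$ and $\phi=(\phi_1,\dots,\phi_d)$, the update is
$$
p_i(x)=\Big\{1-\alpha_i+\alpha_i\prod_{j=1}^dc_{\phi_j}(u_{i-1}^j,v_i^j)\Big\}p_{i-1}(x), \tag{3}
$$
where $u_i^j=P_i(x^j\mid x^{1:j-1})$ and $v_i^j=P_{i-1}(x_i^j\mid x_i^{1:j-1})$ are conditional distribution functions. The marginal density of the first $j$ coordinates follows the same recursion in dimension $j$.

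### 3.3 Predictive Resampling

For $i>n$, MPCP samples $X_i\sim p_{i-1}$. Equivalently, it takes the $v_i^j$ independent and uniform. Then $p_N\to p_\infty$ in $L^1$ almost surely (Rooijakkers and Fong, 2026, Theorem 4.2, whose proof needs only $\alpha_i=O(1/i)$). The limit is positive almost everywhere. Indeed, $p_N(x)/p_n(x)$ is a product of positive factors $1+\alpha_iD_i$, where the $D_i$ are bounded martingale differences.

A posterior draw is $\lambda_\infty=\gamma p_\infty$, where $\gamma>0$ is an independent draw of the expected count. In particular, $\lambda_\infty$ determines $p_\infty$.

## 4 Methodology

All proofs are given in the appendices.

### 4.1 Frank Updates as Sigmoid Layers

For $\alpha,v\in(0,1)$, define the *letter*
$$
T_{\phi,\alpha,v}(z)=(1-\alpha)z+\alpha H_\phi(z,v).
$$
Integrating (3) gives
$$
u_i^j=T_{\phi_j,\beta_i^j,v_i^j}(u_{i-1}^j),\qquad
\beta_i^j=\frac{\alpha_i\prod_{l<j}c_{\phi_l}(u_{i-1}^l,v_i^l)}{1-\alpha_i+\alpha_i\prod_{l<j}c_{\phi_l}(u_{i-1}^l,v_i^l)}. \tag{4}
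$$
The weights $\beta_i^j$ are admissible and depend only on coordinates before the $j$-th. Each conditional distribution function is thus obtained by composing letters.

**Proposition 4.1.** *Define $s$, $h$ and $\omega$ by*
$$
e^{\phi s}=\frac{1-y}{y-q},\qquad h=\frac{y}{y-q}=\frac{1+qe^{\phi s}}{1-q},\qquad \omega=h(1+e^{-\phi s}).
$$
*Then $v\mapsto s$ is an increasing bijection from $(0,1)$ to $\mathbb R$, and*
$$
H_\phi(z,v)=h-\frac{\omega}{1+e^{\phi(z-s)}},\qquad
T(s+w)-T(s)=(1-\alpha)w+\frac{\alpha\omega}{2}\tanh\frac{\phi w}{2}. \tag{5}
$$
*The letter $T$ is meromorphic, with simple poles at $s+(2\mathbb Z+1)\pi\mathrm i/\phi$.*

Each event therefore adds a residual layer with one sigmoid unit, whose poles record the event.

### 4.2 Reconstruction from a Single Draw

**Theorem 4.2.** *Fix $d\ge1$, a continuous positive density $p_0$, and admissible weights. There is a Borel map $\Psi$ on $L^1(\mathcal X)$ such that, for every $\phi\in(0,\infty)^d$, every $n\geq0$ and every dataset $x_{1:n}$,*
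$$
\Psi(p_\infty)=(\phi;\ x_1,\dots,x_n,X_{n+1},X_{n+2},\dots)\quad\text{a.s.}
$$

The same map works for every $\phi$, so the theorem allows $\phi$ to be tuned on the data. The output does not mark where the observed events end, because $p_\infty$ is the same function of the sequence for every $n$. Under the default MPCP prior, however, $\gamma=n+O_P(\sqrt n)$. When $d=1$ and $p_0$ is uniform, the proof shows that $\lambda_\infty$ is real-analytic, so its restriction to any interval suffices.

The difficulty is that an infinite composition need not continue analytically as far as the poles of its first layer. We instead find a real point and a nonreal point that the first $k$ layers send to the same value. Later layers cannot separate them. The relation between such pairs is thus visible in the limit, although it depends on only $k$ events. Suitable pairs are produced by the imputed events with $1-v_k$ of order $1/k$, and infinitely many of these occur.

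### 4.3 Singularity for Arbitrary Starting Densities

In practice, $p_n$ is averaged over several orderings of the data. An average need not be a composition of letters, so Theorem 4.2 does not apply to it. The next result imposes no such structure.

**Theorem 4.3.** *Let $p$ and $\tilde p$ be continuous positive densities on $\mathcal X$. Run predictive resampling from $p$ with parameter $\phi$, and from $\tilde p$ with parameter $\tilde\phi$, using any two admissible weight sequences. If $(p,\phi)\ne(\tilde p,\tilde\phi)$, the laws of the two limiting densities are mutually singular.*

### 4.4 Practical Details

Both theorems concern exact draws. Their proofs use analytic continuation, and they give neither an efficient algorithm nor a bound on the precision required.

Singularity does have a consequence at finite precision. Suppose a draw is recorded through increasing $\sigma$-fields that generate the Borel sets, for example more digits of its integrals over finer cells. The total variation distance between the two recorded laws then tends to one.

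For a finite truncation $N$, the proof of Theorem 4.2 applies to $p_N$, with Lemma A.1 in place of Proposition B.4.

## 5 Consequences

### 5.1 Bayesian Posteriors and Privacy

Let $\mu_x$ be the law of $\lambda_\infty$ given a nonempty dataset $x=x_{1:n}$. We allow $\phi$ to depend on $x$, and $p_n$ to be averaged over any collection of permutations.

**Corollary 5.1.** *If two datasets have different multisets of first coordinates, their laws $\mu_x$ are mutually singular. Moreover, for every prior $\Pi$, every $n\ge1$ and Lebesgue almost every $x_{1:n}$, the law $\mu_x$ is singular with respect to $\Pi$, and hence to the posterior (1).*

Recall that $(\varepsilon,\delta)$-differential privacy requires $\mu_x(A)\le e^\varepsilon\mu_{\tilde x}(A)+\delta$ for all measurable $A$ whenever $x$ and $\tilde x$ differ by one event. For MPCP, this fails for all $\varepsilon<\infty$ and $\delta<1$. By comparison, if $|\log\lambda|\le b$ under $\Pi$, adding an event changes (1) by a factor between $e^{-2b}$ and $e^{2b}$.

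### 5.2 The Tail of the Resampled Sequence

An exchangeable sequence is independent given its limiting empirical measure. The resampled sequence is asymptotically exchangeable, yet it is deterministic given that measure.

**Corollary 5.2.** *In the setting of Theorem 4.2, for every $N\ge n$, the sequence $(X_{N+1},X_{N+2},\dots)$ almost surely determines all earlier events. Its law is singular with respect to every exchangeable law.*

## 6 Conclusion

A draw from MPCP is a lossless encoding of the events that produced it, and posteriors from different starting densities do not overlap. Any agreement with Bayesian Cox processes must therefore be measured in a sense weaker than total variation. It remains open how many digits are needed to locate an event. It is also open whether the results hold for the Gaussian copula, whose $h$-function is not meromorphic.

# Appendix

## A Preliminaries

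### A.1 Finite Words

For letters $T_1,T_2,\dots$ with a common scalar $\phi$, write $W_{m,N}=T_N\circ\cdots\circ T_{m+1}$ and $W_N=W_{0,N}$. We call $W_k$ a *word* of length $k$. The empty word is the identity.

Every word is an increasing real-analytic diffeomorphism of $\mathbb R$ that fixes $0$ and $1$. By (5) and induction, a nonempty word satisfies
$$
W(t)=\ell(t)-ce^{-\kappa t}\{1+O(e^{-\epsilon t})\},\qquad t\to+\infty, \tag{6}
$$
where $\ell$ is increasing and affine and $c,\kappa,\epsilon>0$. The last letter supplies the leading exponential, because the asymptotic slopes of $W_0,W_1,\dots$ strictly decrease.

Let $\Sigma_k$ be the set of $z\in\mathbb C$ such that $W_{j-1}(z)$ is a pole of $T_j$ for some $j\le k$. By induction, $\Sigma_k$ is closed and countable, its accumulation points lie in $\Sigma_{k-1}$, and $W_k$ is holomorphic on the connected set $\mathbb C\setminus\Sigma_k$.

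For a linear combination $f$ of words, let $\operatorname{Sing}f$ be the set of points near which $f$ is unbounded. It is determined by the restriction of $f$ to $[0,1]$. We write $A^{(j)}$ for the $j$-th derived set of $A$, obtained by passing to accumulation points $j$ times.

**Lemma A.1.** *A nonempty word, as a function on $[0,1]$, determines its length, $\phi$ and $v_1$. For fixed $\phi$ and weights, the nonempty words given by distinct sequences $v_{1:k}$ are linearly independent.*

*Proof.* Let $f$ be a combination, with nonzero coefficients, of distinct words of length $k$ with the same $\phi$ and weights. We claim that $(\operatorname{Sing}f)^{(k-1)}$ is the union of the pole sets of their first letters. Derived sets commute with finite unions, so it is contained in that union. Equality holds for $k=1$, since different $v$ give disjoint pole sets.

For $k>1$, group the words by first letter, so that $f=\sum_Tf_T\circ T$. By induction, $(\operatorname{Sing}f_T)^{(k-2)}$ is unbounded. The letter $T$ maps a punctured neighborhood of each pole $b$ conformally onto a neighborhood of infinity. Hence $b\in(\operatorname{Sing}(f_T\circ T))^{(k-1)}$. By the containment above, no other summand has this property at $b$. Thus $b\in(\operatorname{Sing}f)^{(k-1)}$, which proves the claim.

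The last nonempty derived set of $\operatorname{Sing}W$ now identifies the length of $W$ and the poles of $T_1$. For independence, apply the claim to the longest words in a linear relation. If these have length $k$, the shorter words have empty $(k-1)$-th derived sets. ∎

### A.2 Infinite Words

Let $S=\{z:|\operatorname{Im}z|<\pi/\phi\}$. For an infinite word $(T_i)$, let $\Omega_m$ be the set of $z\in\mathbb C$ whose orbit $W_{m,N}(z)$ is finite for all $N$ and converges to a point $G_m(z)\in S$. We call the word *regular* if $\mathbb R\subset\Omega_0$ and
$$
\sup_{N\ge m}\sup_{z\in K}|W_{m,N}(z)-z|\to0\quad\text{as }m\to\infty,\quad\text{for every compact }K\subset S. \tag{7}
$$

By (7), every orbit that stays in a compact subset of $S$ converges. Applying (7) to a neighborhood of $K$ shows that, for large $m$, the maps $W_{m,N}$ converge uniformly near $K$. Also $G_m\to\mathrm{id}$ locally uniformly on $S$.

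Since $G_0=G_m\circ W_m$, the set $\Omega_0$ is open, and $G_0$ is holomorphic and nowhere locally constant on it. Its restriction to $\mathbb R$ is an increasing real-analytic diffeomorphism of $\mathbb R$. The same statements hold for each $G_m$. The notation $G_m^{-1}$ always means the real inverse.

**Lemma A.2.** *The following hold for a regular word.*

*(a) Let $f$ be $W_k:\mathbb C\setminus\Sigma_k\to\mathbb C$ or $G_0:\Omega_0\to S$. If $\zeta$ is a half-open path in the domain and $f(\zeta(t))$ converges in the target, then $\zeta(t)$ converges in the domain. Hence every path in the target lifts from any preimage of its initial point.*

*(b) Let $\varpi$ and $\psi$ be holomorphic near a path on a Riemann surface, with $\psi$ taking values in $S$. If $G_0\circ\varpi=\psi$ near the initial point, then $\varpi$ maps the path into $\Omega_0$ and the identity holds along it.*

*(c) Let $\zeta$ be a half-open path in $\Omega_0$, not contained in $\mathbb R$, such that $G_0(\zeta(t))$ is real and tends to $+\infty$. Then for some $k\ge1$, $W_k(\zeta(t))$ is real for all $t$ and $\zeta(t)$ converges to a pole of $W_k$.*

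*Proof.* (a) It suffices to keep $\zeta$ in a compact subset of the domain, because its cluster set is then connected and lies in a discrete fibre.

For one letter, $H_\phi$ is uniformly bounded on the squares $\max(|\operatorname{Re}z|,|\operatorname{Im}z|)=2\pi j/\phi$ with $j$ a large integer. If $T\circ\zeta$ is bounded, then $\zeta$ can neither reach arbitrarily large squares nor approach a pole. Induction gives the same conclusion whenever $W_k\circ\zeta$ is bounded.

For $G_0$, let $K\subset S$ be a compact $2\epsilon$-neighborhood of the path $G_0\circ\zeta$. Put $\Delta(t)=|W_m(\zeta(t))-G_0(\zeta(t))|$. Choose $m$ so that $K\subset\Omega_m$, $|G_m-\mathrm{id}|<\epsilon$ on $K$, and $\Delta<\epsilon$ initially. Whenever $\Delta\le2\epsilon$, we have $W_m(\zeta)\in K$ and hence $\Delta<\epsilon$. By continuity, $W_m\circ\zeta$ stays in $K$, and the finite case applies.

Nonconstant holomorphic maps admit local path lifts. The convergence just proved extends these to complete lifts.

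(b) The identity holds near an open set of times. At a first time of failure, (a) places the value of $\varpi$ in $\Omega_0$. The identity theorem then gives a contradiction.

(c) For each $k$, the set of $t$ with $W_k(\zeta(t))\in\mathbb R$ is closed. It is also open, because $G_k$ is real and conformal at real points. So it contains all times or none. It contains the initial time for large $k$, since $G_k$ is then injective and commutes with conjugation on a fixed disc about the initial value of $G_0\circ\zeta$.

Take the least such $k$. Then $k\ge1$, the path $w=W_{k-1}\circ\zeta$ is never real, and $T_k(w)$ is real and tends to $+\infty$. By (5), $\operatorname{Im}T_k$ is nonzero on $0<|\operatorname{Im}z|<\pi/\phi$ and on the lines $\operatorname{Im}z=j\pi/\phi$, $j\in\mathbb Z\setminus\{0\}$. Thus $w$ stays between two consecutive such lines outside $S$, and
$$
(1-\alpha_k)\frac\pi\phi\le\frac{\alpha_k\omega_k}{2}\Big|\operatorname{Im}\tanh\frac{\phi(w-s_k)}2\Big|. \tag{8}
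$$
This bounds $|\operatorname{Re}w-s_k|$. Since $w$ is bounded and $T_k(w)\to\infty$, the path $w$ converges to a pole of $T_k$. Now apply (a) to $W_{k-1}$. ∎

### A.3 Exposed Letters

By (5), $T(s+\mathrm i\theta)-T(s)$ is purely imaginary. On $\pi/\phi<\theta\le2\pi/\phi$, its imaginary part increases from $-\infty$ to $2\pi(1-\alpha)/\phi$. Let $\theta_0$ be its zero.

The *hook* of $T$ is a path in two parts. The first is the polygon with successive vertices
$$
s,\quad s+1,\quad s+1+2\pi\mathrm i/\phi,\quad s+2\pi\mathrm i/\phi,\quad s+\mathrm i\theta_0.
$$
The second is a lift $\zeta(t)$ starting at $s+\mathrm i\theta_0$, with $T(\zeta(t))=t$ for $t\ge T(s)$. As in the proof of Lemma A.2(c), $\zeta$ stays in $\pi/\phi<\operatorname{Im}z<2\pi/\phi$, satisfies (8), and ends at the pole $s+\pi\mathrm i/\phi$.

In a regular word, we call the index $k$ *exposed* if the polygon of $T_k$ lies in $\Omega_{k-1}$. Since $\mathbb R\subset\Omega_k$, the whole hook except its endpoint then lies in $\Omega_{k-1}$. A word is *good* if it is regular and has infinitely many exposed indices.

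Goodness is unaffected by adding or deleting finitely many initial letters. It is a Borel property, as it is expressed by countably many bounds on compact sets.

## B Proofs of Theoretical Results

### B.1 Proof of Proposition 4.1

As $v$ increases from $0$ to $1$, the ratio $(1-y)/(y-q)$ increases from $0$ to $\infty$. Also
$$
y-q=\frac{1-q}{1+e^{\phi s}}, \tag{9}
$$
which gives the second formula for $h$. Dividing the numerator and denominator of (2) by $y-q$ gives $H_\phi=h(1-\chi)/(1+e^{\phi s}\chi)$. This rearranges to (5), from which the poles can be read. ∎

### B.2 Random Words Are Good

In this subsection, $\phi$ and the admissible weights are fixed, and the $v_i$ are independent and uniform. Constants may depend on $\phi$ and the weights.

**Lemma B.1.** *Let $K$ be a closed disc or rectangle whose closed $\epsilon$-neighborhood lies in $S$. For all real $u$ and $m\ge1$,*
$$
\mathbb P\Big(\sup_{N\ge m}\sup_{z\in u+K}|W_{m,N}(z)-z|>\epsilon\Big)\le C_{K,\epsilon}\frac{e^{\phi|u|}}m.
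$$
*Moreover, the word is almost surely regular.*

*Proof.* On a closed substrip of $S$, the argument of $\chi$ stays away from $\pm\pi$. Hence (2) gives
$$
\mathbb E|H_\phi(z,v)|^2\le C\int_q^1\frac{(1+|\chi|)^2\,\mathrm dy}{\{(y-q)+(1-y)|\chi|\}^2}
=\frac{C(1+|\chi|)^2}{(1-q)|\chi|}\le C'e^{\phi|\operatorname{Re}z|}.
$$
Cauchy's formula gives a bound of the same form for $\partial_zH_\phi$. The copula identity $\mathbb EH_\phi(z,v)=z$ extends from $[0,1]$ to $S$ by analyticity.

Let $\tau$ be the first $N$ at which the supremum over $u+K$ exceeds $\epsilon$, and put $f_N=W_{m,N\wedge\tau}-\mathrm{id}$. For $z\in u+K$, both $f_N(z)$ and $f_N'(z)$ are martingales. With $\sigma^2=Ce^{\phi|u|}/m$, orthogonality of increments and the chain rule give
$$
\mathbb E|f_N(z)|^2\le\sigma^2,\qquad \mathbb E|f_N'(z)|^2\le e^{\sigma^2}-1.
$$
We may assume $\sigma^2\le1$. By the maximum principle and the one-dimensional Sobolev inequality,
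$$
\epsilon^2\,\mathbb P(\tau\le N)\le\mathbb E\sup_{u+K}|f_N|^2\le C\int_{u+\partial K}\mathbb E\big(|f_N|^2+|f_N'|^2\big)|\mathrm dz|\le C'\sigma^2.
$$
This proves the bound.

Now let $K_0\subset S$ be compact. For small $\epsilon$, choose a rectangle $K$ as in the lemma that contains the $3\epsilon$-neighborhood of $K_0$. Almost surely there is an $m$ such that no $W_{m,N}$ moves a point of $K$ by more than $\epsilon$. Rouché's theorem then gives $K_0\subset W_{m,m'}(K)$ for all $m'\ge m$. So no $W_{m',N}$ moves a point of $K_0$ by more than $2\epsilon$, which proves (7).

Finally, for integer $u$, the martingale $W_N(u)$ has constant sign and so converges. By monotonicity all real orbits are bounded, and hence $\mathbb R\subset\Omega_0$. ∎

Put $r_k=\phi^{-1}\log k$, and let $D_k$ be the closed disc with center $r_k$ and radius $R$. The next lemma shows that $\Omega_k$ can extend well outside $S$ near $r_k$.

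**Lemma B.2.** *For every $R>0$, there is $c_R>0$ such that $\mathbb P(D_k\subset\Omega_k)\ge c_R$ for all large $k$.*

*Proof.* We condition a block of letters to have poles far to the left of $D_k$. The block then acts almost affinely and contracts $D_k$ into $S$.

Let $\epsilon=\min\{1,\pi/(8\phi)\}$ and $a_j=\prod_{k<i\le j}(1-\alpha_i)$. By admissibility, there are an integer $L$ and $a>0$ such that
$$
a\le a_{Lk}\le\min\{1/4,\epsilon/R\}
$$
for large $k$. Let $\Lambda$ be a large constant, take $k$ large given $\Lambda$, and put $r=r_k-\Lambda$. The constants $C$ below do not depend on $k$ or $\Lambda$.

By (9), as $t\to\infty$,
$$
\mathbb P(s_j>t)\sim\phi^{-1}(e^\phi-1)e^{-\phi t}. \tag{10}
$$
The event that $s_j\le r$ for all $k<j\le Lk$ therefore has probability bounded below in $k$. Condition on this event. The $h_j$ in the block remain independent and identically distributed. Integration in $y$ gives
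$$
\bar h:=\mathbb Eh_j=r+o(1),\qquad \mathbb Eh_j^2\le Ce^{\phi r}.
$$

Define $u_k=r_k$ and $u_j=(1-\alpha_j)u_{j-1}+\alpha_jh_j$. Then
$$
u_j=\bar h+a_j(r_k-\bar h+M_j),\qquad M_j=\sum_{k<i\le j}\frac{\alpha_i(h_i-\bar h)}{a_i}.
$$
We have $\mathbb EM_{Lk}^2\le Ce^{-\phi\Lambda}$. By Kolmogorov's inequality, with probability at least $1-Ce^{-\phi\Lambda}$,
$$
|u_j-r-a_j\Lambda|\le2\qquad(k\le j\le Lk). \tag{11}
$$

Next, $\omega_je^{\phi s_j}\le e^\phi h_j^2$. For $\operatorname{Re}z\ge r+a\Lambda/2$, formula (5) therefore gives
$$
|H_\phi(z,v_j)-h_j|\le\delta_j:=2e^\phi h_j^2e^{-\phi r}e^{-\phi a\Lambda/2}.
$$
Summing over the block, $\mathbb E\sum_j\alpha_j\delta_j\le Ce^{-\phi a\Lambda/2}$. For large $\Lambda$, both (11) and $\sum_j\alpha_j\delta_j\le\epsilon$ thus hold with probability at least $1/2$.

On this event, induction on $j$ shows that every $z\in D_k$ satisfies
$$
|W_{k,j}(z)-u_j-a_j(z-r_k)|\le\sum_{k<i\le j}\alpha_i\delta_i\le\epsilon.
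$$
Indeed, the bound at step $j$ gives $\operatorname{Re}W_{k,j}(z)\ge r+a\Lambda-R-3\ge r+a\Lambda/2$, which permits the next step.

Hence $W_{k,Lk}(D_k)$ lies within $2\epsilon$ of the real point $u_{Lk}$, and $0\le u_{Lk}\le r_k-\Lambda/2$. Apply Lemma B.1 to the later letters, which are independent of the block. With probability at least $1-Ce^{-\phi\Lambda/2}\ge1/2$, all these orbits remain within $3\epsilon$ of $u_{Lk}$. By regularity, they converge in $S$. ∎

**Lemma B.3.** *There is an $R$ such that, almost surely, infinitely many $k$ are exposed and have the whole hook of $T_k$ inside $D_{k-1}$. In particular, the word is almost surely good.*

*Proof.* Let $A_k=\{|s_k-r_k|\le1\}$. On $A_k$, both $\alpha_kh_k$ and $\alpha_k\omega_k$ are bounded by a constant, so $T_k(s_k)=r_k+O(1)$.

The tanh term in (5) is bounded on the first three sides of the polygon. On the fourth side, $|T_k-T_k(s_k)|\le2\pi/\phi$. Inequality (8) keeps the rest of the hook within bounded distance of $s_k$. So there is an $R$ such that, for large $k$ and on $A_k$, the hook lies in $D_{k-1}$ and $T_k$ maps the polygon into $D_k$. If $B_k=\{D_k\subset\Omega_k\}$ also occurs, then $k$ is exposed.

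The $A_k$ are independent, and their probabilities have order $1/k$ by (10). So the first $k\ge m$ at which $A_k$ occurs is almost surely finite. Since $B_k$ depends only on later letters, Lemma B.2 gives
$$
\mathbb P\Big(\bigcup_{k\ge m}(A_k\cap B_k)\Big)\ge c_R
$$
for all large $m$. The tail event $\limsup_k(A_k\cap B_k)$ has positive probability, and hence probability one. ∎

### B.3 Proof of Theorem 4.2

The main step is deterministic.

**Proposition B.4.** *If two good words satisfy $G_0=\tilde G_0$ on $[0,1]$, then $\phi=\tilde\phi$ and $v_1=\tilde v_1$. If their weights agree, then all their letters agree.*

*Proof.* By symmetry, assume $\tilde\phi\le\phi$, so that $S\subset\tilde S$. By analyticity, $G_0=\tilde G_0$ near $\mathbb R$.

Take an exposed index $m$ of the first word. Lift its hook, without the endpoint, through $W_{m-1}$, starting at the real preimage of $s_m$. The lift lies in $\Omega_0$. By Lemma A.2(b), it also lies in $\tilde\Omega_0$, and $G_0=\tilde G_0$ along it.

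The final part $\zeta$ of the lift is nonreal, and $G_0(\zeta)$ is real and tends to $+\infty$. Apply Lemma A.2(c) to both words. It gives $k,l\ge1$ such that $W_k(\zeta)$ and $\tilde W_l(\zeta)$ are real, and $\zeta$ converges to a common pole $b$ of $W_k$ and $\tilde W_l$.

Let $u(t)$ be the real point with $G_0(u(t))=G_0(\zeta(t))$, so that $u(t)\to\infty$. Since $G_k$ and $\tilde G_l$ are injective on $\mathbb R$,
$$
W_k(\zeta)=W_k(u),\qquad \tilde W_l(\zeta)=\tilde W_l(u).
$$
Let $\ell$ and $\tilde\ell$ be the asymptotes of these two words in (6). The function
$$
\ell^{-1}\circ W_k-\tilde\ell^{-1}\circ\tilde W_l
$$
is meromorphic at $b$, and it is $O(e^{-\kappa u})$ along $\zeta$ for some $\kappa>0$. But $u\asymp|\zeta-b|^{-\nu}$, where $\nu$ is the order of the pole of $W_k$. The function thus decays faster than every power of $|\zeta-b|$, so it vanishes identically.

Both words fix $0$ and $1$, so $W_k=\tilde W_l$. Lemma A.1 gives $\phi=\tilde\phi$ and $v_1=\tilde v_1$. If the weights agree, cancel the first letter and repeat. ∎

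We now prove the theorem. Regard (3) as driven by $\phi$ and the array $v=(v_i^j)$. Let $\mathcal G$ be the Borel set of $(\phi,v)$ with two properties:

- $p_N$ converges in $L^1$ to an almost everywhere positive limit;
- for every $j$ and almost every $x^{1:j-1}$, the word in (4) is good.

Fix $\phi$ and the data. Given the earlier coordinates of $v$, the weights $\beta_i^j$ are fixed and admissible, and the $v_i^j$ with $i>n$ are independent and uniform. Section 3.3, Lemma B.3 and Fubini's theorem show that $(\phi,v)\in\mathcal G$ almost surely.

On $\mathcal G$, almost every section of $p_N$ converges in $L^1$ along a subsequence. Hence, for almost every $x^{1:j-1}$,
$$
P_\infty(\cdot\mid x^{1:j-1})=G_0\circ P_0(\cdot\mid x^{1:j-1}), \tag{12}
$$
where $G_0$ is the limit of the word in (4).

Suppose two elements of $\mathcal G$ have the same $p_\infty$ and agree in the coordinates before $j$. Their weights $\beta_i^j$ then agree. By (12) and Proposition B.4, so do $\phi_j$ and all $v_i^j$. Induction on $j$ shows that $(\phi,v)\mapsto p_\infty$ is injective on $\mathcal G$.

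An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse (the Lusin–Souslin theorem; Kechris, 1995, Section 15.A). Finally, $(\phi,v)$ determines each $p_{i-1}$. Inverting its conditional distribution functions at $v_i$ gives the $i$-th event. ∎

### B.4 Proof of Theorem 4.3

We need two rigidity lemmas. Call a function *tame* if, for large $t$, it equals $\Phi(t^{-1/\nu})$ for an integer $\nu\ge1$ and a function $\Phi$ meromorphic at zero. Call it *flat* if it is $O(t^{-j})$ for every $j$. A tame, flat function vanishes for large $t$.

**Lemma B.5.** *Let $\Theta_1,\Theta_2$ be tame, increasing, real-analytic diffeomorphisms of $\mathbb R$ that fix $0$ and $1$. Suppose $\Theta_2\circ W=U\circ\Theta_1$, where $W$ is a nonempty word and $U$ is a word or the inverse of a word. Then $\Theta_1=\mathrm{id}$.*

*Proof.* Expand $W$ as in (6). The map $U$ has an expansion of the same form, with parameters $\tilde\ell,\tilde c,\tilde\kappa$, except that $\tilde c$ may be zero or negative.

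Each $\Theta_i$ grows like a positive power of $t$. Hence $\Theta_2\circ\ell-\tilde\ell\circ\Theta_1$ is tame and flat, and so it vanishes. Comparing the remaining terms by the mean value theorem gives
$$
c\,\Theta_2'(\ell(t))\,e^{-\kappa t}=\tilde c\,e^{-\tilde\kappa\Theta_1(t)}(1+\text{flat}).
$$
Thus $\tilde c>0$. Since $\Theta_2'\circ\ell$ is a constant multiple of $\Theta_1'$, taking logarithms gives
$$
\tilde\kappa\Theta_1(t)+\log\Theta_1'(t)=\kappa t+\text{constant}+\text{flat}. \tag{13}
$$
The tame function $\Theta_1(t)-\kappa t/\tilde\kappa$ is therefore $O(\log t)$, and hence bounded. Suppose its first nonconstant term has order $t^{-r}$, with $r>0$. Then $\log\Theta_1'$ is constant up to $O(t^{-r-1})$, which contradicts (13). So $\Theta_1$ is affine, and it fixes $0$ and $1$. ∎

**Lemma B.6.** *Fix $\phi$ and $\alpha$. Let $\mathcal W$ be the set of words with a given parameter $\tilde\phi$ and given weights $\tilde\alpha_1,\tilde\alpha_2,\dots$. Let $f$ be an increasing homeomorphism of $[0,1]$. If $U_v:=T_{\phi,\alpha,v}\circ f\in\mathcal W$ for uncountably many $v$, then $f\in\mathcal W$.*

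*Proof.* The $U_v$ are distinct, and we may assume they have a common length. Let $j$ be the least length at which they have uncountably many different prefixes. Then uncountably many share a prefix $U$ of length $j-1$ and have pairwise distinct $j$-th letters. Replace $f$ by $f\circ U^{-1}$, and each $U_v$ by $U_v\circ U^{-1}$. The first letters are now pairwise distinct, and we must show that $f=\mathrm{id}$.

By (2),
$$
H_\phi(f,v)=\frac{y_v}{y_v+\rho},\qquad y_v=e^{-\phi v},\qquad \rho=\frac{e^{-\phi f}-q}{1-e^{-\phi f}}.
$$
For three distinct indices $a,b,c$ in our family, this gives
$$
\frac{U_a-U_b}{U_a-U_c}=\frac{y_a-y_b}{y_a-y_c}\cdot\frac{y_c+\rho}{y_b+\rho}. \tag{14}
$$
So $\rho$, and therefore every $U_v$, is a rational function of $U_a,U_b,U_c$. All the $U_v$ are thus meromorphic outside one closed countable set $Z$.

If their length exceeds one, the proof of Lemma A.1 shows that the poles of their first letters are nonisolated singularities. Then $Z$ contains uncountably many disjoint pole sets, which is impossible. Hence each $U_v$ is a single letter with weight $\tilde\alpha_j$.

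The differences of these letters are rational in $Y=e^{-\tilde\phi z}$. By (14) and the identity $U_a=T_{\phi,\alpha,a}\circ f$, there are rational functions $R_1,R_2$ with
$$
e^{-\phi f(z)}=R_1(Y),\qquad (1-\alpha)f(z)-(1-\tilde\alpha_j)z=R_2(Y).
$$
Differentiating in $Y$ gives
$$
R_2'=-\frac{1-\alpha}{\phi}\frac{R_1'}{R_1}+\frac{1-\tilde\alpha_j}{\tilde\phi Y}.
$$
The right side has only simple poles and vanishes at infinity. The derivative of a rational function has no simple poles, so both sides are zero. Thus $f$ is affine, and hence the identity. ∎

**Proposition B.7.** *Let $G_0$ and $\tilde G_0$ be limits of random words as in Section B.2, with parameters $\phi,\tilde\phi$ and any admissible weights. Let $F,\tilde F$ be increasing homeomorphisms of $[0,1]$. If the laws of $G_0\circ F$ and $\tilde G_0\circ\tilde F$ are not mutually singular, then $\phi=\tilde\phi$ and $F=\tilde F$.*

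*Proof.* Assume $\tilde\phi\le\phi$, and put $g=\tilde F\circ F^{-1}$. Let $E$ be the set of good sequences $v$ that have a good *partner* $\tilde v$ with $G_0=\tilde G_0\circ g$ on $[0,1]$. By Proposition B.4 and the Lusin–Souslin theorem, $E$ is Borel. Since the laws are not singular, $\mathbb P(E)>0$.

*Step 1: for almost every $v\in E$, there are infinitely many $k$ such that $\tilde G_l^{-1}\circ G_k$ is tame for some $l$.*

By Lévy's zero–one law, $\mathbb P(E\mid v_{1:k-1})\to1$ almost surely on $E$. Take a large index $k$ supplied by Lemma B.3, for which this conditional probability exceeds $1-c_R$. By Lemma B.2, some $v^*\in E$ has the same first $k-1$ entries as $v$ and satisfies $D_{k-1}\subset\Omega_{k-1}^*$. Stars refer to $v^*$ and its partner. The hook of $T_k$, *including its endpoint*, lies in $\Omega_{k-1}^*$.

The maps $\tilde G_0^{-1}\circ G_{k-1}$ and $(\tilde G_0^*)^{-1}\circ G_{k-1}^*$ both equal $g\circ W_{k-1}^{-1}$ on $[0,1]$. They are therefore the same real-analytic map $f$ on $\mathbb R$. Let $\mathcal R$ be the normalization of the analytic curve
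$$
\{(z,w)\in\Omega_{k-1}^*\times\tilde\Omega_0^*:\ G_{k-1}^*(z)=\tilde G_0^*(w)\}.
$$
Its coordinate maps $\varpi_1,\varpi_2$ are holomorphic and nowhere locally constant. Near $(s_k,f(s_k))$, the curve is the graph of $f$.

Starting at this point, the whole hook lifts through $\varpi_1$. Indeed, along any partial lift, $\varpi_2$ converges in $\tilde\Omega_0^*$ by Lemma A.2(a). The lift then converges because normalization is proper with finite fibres.

Near the starting point, $\tilde G_0\circ\varpi_2=G_{k-1}\circ\varpi_1$. Since $k$ is exposed, Lemma A.2(b) extends this identity along the lift, except at its endpoint.

Let $\xi(t)$ be the value of $\varpi_2$ over the point $\zeta(t)$ of the hook, where $T_k(\zeta(t))=t$. Then $\tilde G_0(\xi(t))=G_k(t)\to+\infty$, while $\xi(t)$ converges in $\mathbb C$. So $\xi$ is not a real path. Lemma A.2(c) gives an $l$ such that $\tilde W_l$ has a pole at $\lim\xi(t)$ and
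$$
\tilde W_l(\xi(t))=\tilde G_l^{-1}(G_k(t)).
$$
At the endpoint of the lift, both $T_k\circ\varpi_1$ and $\tilde W_l\circ\varpi_2$ have poles. Choose a local coordinate $\eta$ in which the first is $\eta^{-\nu}$. Along the lift, $\eta$ is a constant multiple of $t^{-1/\nu}$. Hence $\tilde G_l^{-1}\circ G_k$ is tame.

*Step 2: the two words have a common tail.*

Take two indices $k_1<k_2$ from Step 1, with corresponding $l_1,l_2$, and put $\Theta_i=\tilde G_{l_i}^{-1}\circ G_{k_i}$. Then
$$
\Theta_2\circ W_{k_1,k_2}=(\tilde W_{l_2}\circ\tilde W_{l_1}^{-1})\circ\Theta_1.
$$
Lemma B.5 gives $G_{k_1}=\tilde G_{l_1}$. Proposition B.4 then gives $\phi=\tilde\phi$. Canceling this common limit from $G_0=\tilde G_0\circ g$ gives $W_{k_1}\circ g^{-1}=\tilde W_{l_1}$.

*Step 3: $g$ is the identity.*

Let $\mathcal W$ be the set of words with parameter $\tilde\phi$ and the second weight sequence. Let $E_k$ be the set of $v_{1:k}$ with $W_k\circ g^{-1}\in\mathcal W$. These sets are $\sigma$-compact. By Step 2, one of them has positive probability. Take the least such $k$.

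If $k\ge1$, Fubini's theorem gives a prefix outside $E_{k-1}$ with uncountably many extensions in $E_k$. This contradicts Lemma B.6. Hence $k=0$, so $U:=g^{-1}$ is a word in $\mathcal W$.

Every $v\in E$ now satisfies $\tilde G_0=G_0\circ U$, and the right side is the limit of a good word. If $U$ is nonempty, Proposition B.4 forces every partner to have the same first entry $\tilde v_1$ as $U$. The functions $\tilde G_0\circ\tilde F$ arising from good words with any other first entry then have probability one under the second law and zero under the first. This contradicts our assumption. So $U$ is empty and $F=\tilde F$. ∎

We now prove the theorem. Suppose the two laws are not singular, so that some nonzero measure $\nu$ lies below both. Fix $j$, and let $Z$ be the marginal of $p_\infty$ on the first $j-1$ coordinates. For $j=1$, take $Z$ constant.

Apply Theorem 4.2 in dimension $j-1$, with $n=0$. Under each model, $Z$ generates the same $\sigma$-field as the first $j-1$ coordinates of $v$, up to null sets. By (12) and Fubini's theorem, the following holds for almost every $x^{1:j-1}$. Given $Z$, the two laws of $P_\infty(\cdot\mid x^{1:j-1})$ have the form in Proposition B.7, with
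$$
F=P(\cdot\mid x^{1:j-1}),\qquad \tilde F=\tilde P(\cdot\mid x^{1:j-1}).
$$
For $\nu$-almost every $Z$, the conditional law under $\nu$ is absolutely continuous with respect to both of these laws. They are therefore not singular, and Proposition B.7 gives $\phi_j=\tilde\phi_j$ and $F=\tilde F$. This holds for every $j$ and almost every $x^{1:j-1}$, so $(p,\phi)=(\tilde p,\tilde\phi)$. ∎

### B.5 Proof of Corollary 5.1

Suppose $\mu_x$ and $\mu_{\tilde x}$ are not singular. By Theorem 4.3, their parameters and starting densities agree. The first marginal distribution function of each starting density is an average of words, composed with that of $p_0$. By Lemma A.1, the two averages contain a common word. This word determines the first coordinates of the events, so the two multisets agree.

Now fix $\Pi$. For pairwise singular measures, the densities of their absolutely continuous parts with respect to $\Pi$ are positive on sets that are pairwise disjoint up to $\Pi$-null sets. At most countably many of these sets have positive $\Pi$-measure. So $\mu_x$ can fail to be singular to $\Pi$ for only countably many multisets of first coordinates. The corresponding datasets form a Lebesgue null set. ∎

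### B.6 Proof of Corollary 5.2

For a conditionally identically distributed sequence, the empirical and predictive measures almost surely have the same weak limit (Berti et al., 2004). Thus $(X_{N+1},X_{N+2},\dots)$ determines $p_\infty$, and Theorem 4.2 gives the first claim.

Consider the sequences whose empirical measures converge to a measure with some density $p$, and whose first term is the $(N+1)$-th event in $\Psi(p)$. This set has probability one under the law of $(X_{N+1},X_{N+2},\dots)$. Under an exchangeable law, de Finetti's theorem says that the first term has conditional density $p$ given such a limit. It then equals a prescribed point with probability zero, so the set is null. ∎
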